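# Tame nonconvex programs and polyhedral convex hulls via a curvature characterization

Claude

*Autonomous unpublished manuscript*

A bounded region defined by finitely many reverse convex constraints has a polytope as its convex hull. We determine which other constraints behave in this way. Say that a closed set has the *polytope property* if its intersection with every polytope has a polytope as its convex hull. For arbitrary closed sets, this is equivalent to an exact penalty property. For closed sets that are tame (semialgebraic, or definable in any o-minimal structure), it holds if and only if every tangent direction is feasible, and if and only if the set is reverse convex near each of its smooth points. Singular points need not be examined. Among tame sets, the property is preserved by intersection. This is the zero-dimensional case of a general law: for closed tame constraints, the worst-case dimension of the set of extreme points is subadditive. A closed tame planar set with the polytope property is defined by finitely many reverse convex constraints. This fails in dimension three, where real-rootedness of cubics is a counterexample.

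*Key words:* Reverse convex programs, convex hulls, extreme points, exact penalties, o-minimal structures, real-rooted polynomials.

## 1. Introduction

A constraint $g(x)\le 0$ is reverse convex when $g$ is finite and concave on $R^n$. Hillestad and Jacobsen (1980) discovered that a compact region cut out by finitely many differentiable constraints of this kind has a polytope as its convex hull, although its boundary may be curved. Sen and Sherali (1987) removed differentiability and, for the closed convex hull, boundedness. They also showed that with $p$ nonlinear constraints, the vertices lie on faces of the linear relaxation of dimension at most $p$. These facts are what make it possible to speak of facet cuts for a nonlinear program. Later work on cuts (Towle and Luedtke (2022)), integer variables (Hildebrand and Göß (2024)) and the underlying geometry (Keller and Perles (2025)) likewise starts from complements of convex sets. We know of no work that determines how far the polyhedrality theorem extends.

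To address this question, consider the problem

$$\text{NCP}\qquad \operatorname{Max}\{cx: x\in P\cap S\},$$

where $P$ is a polytope and

$$S=\{x\in R^n: L_ix\in S_i,\ i=1,\dots,p\}. \tag{1.1}$$

The maps $L_i$ are affine and the sets $S_i$ are closed. For most of our results the $S_i$ must also be *tame*, in the sense of Section 2. This covers sets described by polynomials, signomials, exponentials, logarithms, minima and maxima. No convexity, smoothness or constraint qualification is assumed.

Section 2 attaches two integers to a closed tame set $S$. The first, $e(S)$, is the largest dimension of the set of extreme points of $\operatorname{conv}(S\cap P)$ as $P$ varies. The second, $r(S)$, bounds the dimension of the faces of $P$ needed to contain those points. In Section 3 we express both in terms of curvature and prove that

$$e(S)\le\sum_i e(S_i),\qquad r(S)\le \sum_i r(S_i). \tag{1.2}$$

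A single reverse convex constraint has $e=0$ and $r\le1$. Thus, for tame data, both structural facts recalled above are instances of (1.2).

Section 4 characterizes the sets for which $\operatorname{conv}(S\cap P)$ is always a polytope. For an arbitrary closed set, the criterion is that linear constraints can be penalized exactly. For a closed tame set, the criterion is that $S$ be reverse convex near its smooth points, whatever corners and cusps it has. This is a local converse to the polyhedrality theorem. For tame sets in the plane we also prove a global converse.

Section 5 shows that in higher dimensions the resulting class is strictly larger than the class of reverse convex sets. It contains the requirement that a polynomial have only real roots. Any finite system of such requirements, linear inequalities and tame reverse convex constraints therefore has a polyhedral closed convex hull.

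Several ingredients have antecedents. For compact convex sets, our criterion on tangent directions is a theorem of Klee (1959). Exact penalties for concave constraints appear in Le Thi, Pham Dinh and Le Dung (1999). Cabrer and Mundici (2015) use Frenet frames of sequences to characterize a closely related domination property of piecewise linear functions, and Theorem 4.1 borrows that device. Bolte, Daniilidis and Lewis (2011) and Drusvyatskiy, Ioffe and Lewis (2016) show that solutions of generic semialgebraic problems lie on active manifolds, and we prove the version of this fact that we need. Counting Hessian eigenvalues to locate optima on faces goes back at least to Hager et al. (1991), and the inequality for $r$ has an analogue in complex analysis (Słodkowski (1984)). The main contributions here are the inequality for $e$ under arbitrary tame singularities and the characterization in Theorem 4.2.

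## 2. Two invariants of a constraint

Fix an o-minimal structure on the real field, and call its definable sets and functions *tame*. The reader may think of semialgebraic sets, or of the larger structure $R_{\rm an,exp}$ generated by the exponential and the restricted analytic functions. Any set defined from tame sets by a first-order formula is tame. We use the following facts (van den Dries (1998), van den Dries and Miller (1996)).

**(T1)** For each $k$, finitely many tame sets and functions admit a common finite cylindrical decomposition into $C^k$ cells on which the functions are $C^k$. In particular, tame sets have finitely many components, and those of dimension zero are finite.

**(T2)** For a nonempty tame $X$, the frontier $\operatorname{cl}X\setminus X$ has smaller dimension than $X$. If the fibres of a tame surjection $X\to Y$ have dimension $d$, then $\dim X=\dim Y+d$. A tame $C^1$ map of rank at most $d$ on an open set has an image of dimension at most $d$.

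**(T3)** The finite members of a tame family of sets have bounded cardinality.

**(T4)** Each point in the closure of a tame set is the limit of a tame curve in that set.

For compact $X$, let $\operatorname{ext}X$ denote the set of extreme points of $\operatorname{conv}X$. It is a subset of $X$, and it is tame if $X$ is, by Carathéodory's theorem. The empty set counts as a polytope.

**Definition 2.1.** A closed set $S$ has the *polytope property* if $\operatorname{conv}(S\cap P)$ is a polytope for every polytope $P$. If $S$ is also tame and nonempty, put

$$e(S)=\max_P\ \dim\operatorname{ext}(S\cap P),$$

and let $r(S)$ be the least $k$ such that, for every polytope $P$, each point of $\operatorname{ext}(S\cap P)$ lies in a face of $P$ of dimension at most $k$. Put $e(\emptyset)=r(\emptyset)=0$.

A closed tame set has the polytope property exactly when $e(S)=0$. Clearly $e(R^n)=r(R^n)=0$.

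**Remark 2.1.** Let $S=\{x:g(x)\le0\}$ with $g$ concave. A supergradient at $x\in S$ yields a closed halfspace that contains $x$ and lies in $S$. If $x$ is in the relative interior of a face of $P$ of dimension at least two, it is therefore the midpoint of a segment in $S\cap P$. An edge of $P$ contains at most two extreme points. Hence $S$ has the polytope property, and $r(S)\le1$ when $S$ is tame.

We record three elementary lemmas.

**Lemma 2.1.** *Let $X$ be nonempty and compact, and let its support function $h$ be differentiable on a dense set $W$. For $c\in W$, the point $\nabla h(c)$ is the unique maximizer of $cx$ on $X$, and $\operatorname{ext}X\subseteq\operatorname{cl}\nabla h(W)$.*

**Proof.** Every maximizer is a subgradient of $h$ at $c$, which gives the first claim. The compact set $\operatorname{cl}\nabla h(W)\subseteq X$ has the same support function as $X$ on $W$, and hence everywhere. It therefore has the same convex hull. □

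**Lemma 2.2.** *Let $X_\varepsilon$, $0<\varepsilon<1$, be a uniformly bounded tame family of compact sets, each containing a nonempty compact set $X_0$. Suppose that every limit of points $x_k\in X_{\varepsilon_k}$ with $\varepsilon_k\to0$ lies in $X_0$. Then each point of $\operatorname{ext}X_0$ is such a limit with $x_k\in\operatorname{ext}X_{\varepsilon_k}$. If $\dim\operatorname{ext}X_\varepsilon\le d$ for all $\varepsilon>0$, then $\dim\operatorname{ext}X_0\le d$.*

**Proof.** Let $E\subseteq X_0$ be the set of these limits of extreme points. Write $x\in X_0\subseteq R^n$ as a convex combination of $n+1$ points of $\operatorname{ext}X_\varepsilon$ and pass to a subsequence. This gives $x\in\operatorname{conv}E$, so $\operatorname{ext}X_0\subseteq E$. Further, $\{0\}\times E$ lies in the frontier of $\{(\varepsilon,x):\varepsilon>0,\ x\in\operatorname{ext}X_\varepsilon\}$, a set of dimension at most $d+1$. Apply (T2). □

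**Lemma 2.3.** *Let $Y\subseteq R^k$ be closed and tame, and let $Y_0=\operatorname{cl}\operatorname{int}Y$. Outside a tame set of dimension at most $k-2$, each boundary point of $Y_0$ has a neighborhood in which, in suitable affine coordinates $(u,w)\in R^{k-1}\times R$, both $Y$ and $Y_0$ are given by*

$$w\le\varphi(u),\qquad \varphi\in C^2. \tag{2.1}$$

**Proof.** Take a $C^2$ cell decomposition compatible with $Y$. Discard the cells of dimension at most $k-2$ and the frontiers of all cells of dimension at most $k-1$. A remaining boundary point of $Y_0$ lies in a $(k-1)$-cell that divides a small neighborhood into two sides. Each side lies in an open cell, and exactly one side lies in $Y$. □

## 3. Subadditivity and the extreme points of feasible regions

Extreme points typically lie on singular parts of a set. We begin by defining the curvature that matters there.

**Definition 3.1.** A *ridge* of $S$ consists of a $C^2$ submanifold $M\subseteq S$, a point $\bar x\in M$ and a vector $\bar\xi$ normal to $M$ at $\bar x$, such that for some constant $K$,

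$$\xi(y-x)\le K\|y-x\|^2 \tag{3.1}$$

whenever $y\in S$ and $x\in M$ are sufficiently close to $\bar x$, and $\xi$ is normal to $M$ at $x$ and sufficiently close to $\bar\xi$.

Take $\bar x$ as the origin, and let $T$ be the tangent space of $M$ there. Locally $M=\{(u,\varphi(u)):u\in T\}$, where $\varphi$ takes values in $T^\perp$, $\varphi(0)=0$ and $D\varphi(0)=0$. The *curvature form* of the ridge is

$$q=-\nabla^2(\bar\xi\varphi)(0).$$

The *index* of the ridge is the number of positive eigenvalues of $q$, and its *codimension* is $\dim T^\perp$.

The normals to $M$ at $(u,\varphi(u))$ are the vectors $(-D\varphi(u)^{\rm T}\eta,\eta)$ with $\eta\in T^\perp$. Consequently, along any $C^1$ curve of points and normals through $(\bar x,\bar\xi)$, the derivatives at that pair satisfy

$$\dot\xi\,\dot x=q(\dot x). \tag{3.2}$$

**Lemma 3.1.** *If a closed tame set $S$ has a ridge of index $j$ and codimension $k$, then $e(S)\ge j$ and $r(S)\ge j+k$.*

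**Proof.** Let $y=(u,\varphi(u)+\nu)\in S$ be near the origin. Apply (3.1) at $x=(u,\varphi(u))$. For some fixed $\delta>0$, this gives $\eta\nu\le K\|\nu\|^2$ for all $\eta\in T^\perp$ with $\|\eta-\bar\xi\|\le2\delta$. Hence, in a smaller neighborhood,

$$\bar\xi\nu\le-\delta\|\nu\|. \tag{3.3}$$

Choose a $j$-dimensional subspace $E\subseteq T$ on which $q$ is positive definite. The restriction $\psi$ of $\bar\xi\varphi$ to $E$ is strictly concave near $0$. Let $P$ be a small cube of dimension $j+k$ in $E\oplus T^\perp$, centered at $0$. For $u_0\in E$ near $0$, inequality (3.3) and strict concavity show that

$$(u,w)\mapsto\bar\xi w-\nabla\psi(u_0)u$$

has the unique maximizer $(u_0,\varphi(u_0))$ on $S\cap P$. These maximizers form a $j$-dimensional set of extreme points in the relative interior of $P$. □

The next theorem shows that ridges account for both invariants completely.

**Theorem 3.1.** *Let $S_1,\dots,S_p$ be nonempty closed tame sets. Then $e(S_i)$ is the largest index of a ridge of $S_i$, and $r(S_i)$ is the largest sum of the index and codimension of a ridge of $S_i$. Moreover,*

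$$e(S_1\times\dots\times S_p)=\sum_ie(S_i),\qquad r(S_1\times\dots\times S_p)=\sum_ir(S_i).$$

**Proof.** Let $X=S_1\times\dots\times S_p\subseteq R^N$. Let $e^*$ and $r^*$ be the sums over $i$ of the two maxima in the statement. (Step 2 will show that ridges exist.) A product of ridges is a ridge, so Lemma 3.1 gives $e(X)\ge e^*$ and $r(X)\ge r^*$. It suffices to prove the reverse inequalities, because the case $p=1$ then gives the formulas for the factors.

Fix a polytope $P=\{z:Az\le b^0\}$ that meets $X$. For $b>b^0$, let $P_b=\{z:Az\le b\}$ and

$$V(c,b)=\max\{cz:z\in X\cap P_b\}.$$

By (T1) and Lemma 2.1, there is a dense open tame subset $\Omega$ of the domain of $V$ on which $V$ is $C^3$, the maximizer $z=\nabla_cV$ is unique, and the set of rows of $A$ active at $z$ is locally constant. Write $z=(z_1,\dots,z_p)$. In Steps 1–3 we work near a point of $\Omega$ at which each map $z_i$ has locally constant rank. Such points are dense in $\Omega$.

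*Step 1: a supporting inequality.* Let $B$ consist of the $m$ active rows, and let $\beta$ be the corresponding part of $b$. Slightly lowering an inactive right-hand side does not change $V$, so the corresponding partial derivative vanishes. Locally, therefore, $V$ and $z$ depend only on $(c,\beta)$, and

$$Bz(c,\beta)=\beta. \tag{3.4}$$

In particular, $B$ has rank $m$.

Any $z'\in X$ near the base maximizer is feasible when $\beta$ is replaced by $Bz'$. Thus $cz'\le V(c,Bz')$. Put $\xi=c-B^{\rm T}\nabla_\beta V$. Taylor's formula in $\beta$ gives

$$\xi(c,\beta)\,\bigl(z'-z(c,\beta)\bigr)\le K\|z'-z(c,\beta)\|^2, \tag{3.5}$$

with one constant $K$ for all nearby $z'\in X$ and $(c,\beta)$.

*Step 2: ridges of the factors.* By the constant rank theorem, the local image of $z_i$ is a $C^2$ manifold $M_i\subseteq S_i$. Since $X$ is a product, we may vary only the $i$th block of $z'$ in (3.5). This shows that $(z_i,\xi_i)$ satisfies (3.1) for $S_i$, and hence that $\xi_i$ is normal to $M_i$. Thus $(c,\beta)\mapsto(z,\xi)$ maps into the normal bundle of $M=M_1\times\dots\times M_p$, which is a $C^1$ manifold of dimension $N$.

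Suppose that $(\dot c,\dot\beta)$ is in the kernel of the derivative of this map. Then $\dot\beta=0$ by (3.4), and $\dot c$ is in the range of $B^{\rm T}$ by the definition of $\xi$. The kernel has dimension at most $m$, while the domain has dimension $N+m$. The map is therefore a submersion into the normal bundle. Its image contains all nearby pairs of points and normals, so $(M_i,z_i,\xi_i)$ is a ridge of $S_i$. Denote its curvature form by $q_i$.

*Step 3: counting directions.* Let $H=\nabla^2_{cc}V$, which is positive semidefinite, and let $D$ be its range. By Step 2, the derivative of $z$ maps onto the tangent space $T$ of $M$. By (3.4), $B$ maps $T$ onto $R^m$, and $T\cap\ker B=D$. Hence

$$N-m=\operatorname{codim}M+\dim D. \tag{3.6}$$

Now vary $c$ with $\beta$ fixed. Then $\dot z=H\dot c$ and $B\dot z=0$, so (3.2) gives

$$\sum_iq_i(\dot z_i)=\dot\xi\,\dot z=\dot c\,H\dot c.$$

This is positive whenever $\dot z\ne0$. Thus $q_1\oplus\dots\oplus q_p$ is positive definite on $D$, and $\dim D$ is at most the sum of the indices. With (3.6), we obtain

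$$\operatorname{rank}H\le e^*,\qquad \operatorname{rank}B\ge N-r^*. \tag{3.7}$$

Rank is lower semicontinuous and $B$ is locally constant, so (3.7) holds throughout $\Omega$.

*Step 4: return to $P$.* By (T2), the vectors $b>b^0$ for which $\{c:(c,b)\in\Omega\}$ is dense form a dense tame set. For such $b$, Lemma 2.1 and (3.7) show that $\operatorname{ext}(X\cap P_b)$ has dimension at most $e^*$, and that the active rows at each of its points have rank at least $N-r^*$.

Use (T4) to choose a tame curve of such vectors converging to $b^0$, and apply Lemma 2.2. It gives $\dim\operatorname{ext}(X\cap P)\le e^*$. The bound on active rows also passes to the limit, so each point of $\operatorname{ext}(X\cap P)$ lies in a face of dimension at most $r^*$. □

**Corollary 3.1.** *If the sets $S_i$ in (1.1) are closed and tame, then (1.2) holds. Both bounds are attained when $S$ is the product of nonempty sets $S_i$.*

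**Proof.** We may assume $S\ne\emptyset$. The injective affine map $x\mapsto(x,L_1x,\dots,L_px)$ carries $P$ to a polytope $\tilde P$. It carries $S\cap P$ to $(R^n\times S_1\times\dots\times S_p)\cap\tilde P$. Apply Theorem 3.1. □

**Remark 3.1.** Let $S=\{x:g(x)\le0\}$, where $g$ is tame and $C^2$, with nonzero gradient on its nonempty zero set. A vector satisfying (3.1) is zero at an interior point and is a nonnegative multiple of $\nabla g$ at a boundary point. The ridges of positive codimension are therefore pieces of the boundary with outward normals. If $k$ is the largest number of positive eigenvalues of $\nabla^2g$ on a tangent space of the boundary, then $e(S)=k$ and $r(S)=k+1$. Corollary 3.1 applies to systems of such constraints however degenerately their boundaries meet.

**Remark 3.2.** Tameness cannot be dropped. Let

$$A_1=\{0\}\cup\{4^{-k}:k\ge1\},\qquad A_2=\{0\}\cup\{4^{-k}+16^{-k}:k\ge1\}.$$

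Both $A_1\times R$ and $R\times A_2$ have the polytope property, since their extreme points over a polygon lie on its edges. Their intersection meets the triangle $\{0\le x\le y\le2x,\ x\le1\}$ in an infinite subset of the parabola $y=x+x^2$. Every point of that subset is extreme.

## 4. Characterizations of constraints with polyhedral hulls

Our first characterization needs no tameness. Distances are taken in the maximum norm.

**Theorem 4.1.** *A closed set $S\subseteq R^n$ has the polytope property if and only if the following holds. For all polytopes $P\subseteq P'$ with $S\cap P\ne\emptyset$, and all $c$, there is a $\kappa\ge0$ such that*

$$cx-\kappa\operatorname{dist}(x,P)\le\max\{cy:y\in S\cap P\}\quad\text{for all }x\in S\cap P'. \tag{4.1}$$

**Proof.** Suppose that $S$ has the polytope property. Divide $P'$ into finitely many polytopes $Q$ on each of which $\operatorname{dist}(\cdot,P)$ is affine. It suffices to verify (4.1) on the finite sets $\operatorname{ext}(S\cap Q)$. Their points in $P$ satisfy it for every $\kappa$, and the others satisfy it for large $\kappa$.

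Conversely, assume (4.1), and suppose that $\operatorname{ext}(S\cap P')$ is infinite for some polytope $P'$. After a translation, it contains nonzero points $v_k\to0$, and $0\in S\cap P'$. Passing to subsequences, define orthonormal vectors as follows. Let $u_1=\lim v_k/\|v_k\|$. Given $u_1,\dots,u_j$, stop if infinitely many $v_k$ lie in their span, and retain only those terms. Otherwise let $u_{j+1}$ be the limiting direction of the component of $v_k$ orthogonal to that span. For some $s\ge1$ and all large $k$, we obtain

$$v_k=\sum_{j=1}^sa_{kj}u_j,\qquad a_{kj}>0,\qquad a_{k,j+1}=o(a_{kj}),$$

where $a_{k,s+1}=0$.

Let $P_j=P'\cap\operatorname{span}(u_1,\dots,u_j)$. By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Hence $\operatorname{dist}(v_k,P_j)=o(a_{kj})$. Applying (4.1) to $P_j$ and $c=u_j$ shows that some $w_j\in S\cap P_j$ has $u_jw_j>0$.

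Now solve the triangular system $v_k=\sum_j\lambda_{kj}w_j$. Back substitution gives $\lambda_{kj}=(1+o(1))a_{kj}/(u_jw_j)$. These coefficients are eventually positive and tend to zero. So $v_k$ eventually lies in the relative interior of $\operatorname{conv}\{0,w_1,\dots,w_s\}$, which contradicts its being extreme. □

We turn to the geometric characterization. Say that $Y\subseteq R^k$ has a *bulge* at a boundary point if $Y$ has the form (2.1) near that point and $\nabla^2\varphi$ has a negative eigenvalue there. All nearby boundary points are then bulges, and no open piece of this part of the boundary lies in a hyperplane. Thus a bulge can always be moved off any tame set of dimension at most $k-2$, and off finitely many hyperplanes.

The main step is the following lemma. Its proof uses projections to avoid any analysis of the deeper singularities.

**Lemma 4.1.** *Let $X\subseteq R^n$ be tame and equal to the closure of its interior. If $X$ has no bulge, then it has the polytope property.*

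**Proof.** The case $n=1$ is trivial. Assume first that $X$ is nonempty and compact.

We claim that for $n\ge3$, the orthogonal projection $Y$ of $X$ along any line has no bulge. Note that $Y$ is again the closure of its interior. Take the line as the last coordinate axis, and choose a $C^2$ cylindrical decomposition compatible with $X$.

If $Y$ has a bulge, move it so that it lies in an $(n-2)$-cell and outside the closure of every other cell of dimension at most $n-2$. Near this point, the boundary of $Y$ is a hypersurface $\Gamma$ consisting of bulges, and the interior of $Y$ lies in one open cell $W$.

A component of $X\cap(W\times R)$ has the form

$$\{(y,t):y\in W,\ f(y)\le t\le g(y)\},$$

with $f,g$ bounded, tame and $C^2$. We have $f<g$ because $X$ is the closure of its interior. Since $X$ has no bulge, $\nabla^2g$ and $-\nabla^2f$ are positive semidefinite.

The frontiers of the graphs of $f$ and $g$ have dimension at most $n-2$. By (T2), after passing to a smaller piece of $\Gamma$, both functions have only finitely many limit values at each point of $\Gamma$. These limit values form intervals, because the side of $\Gamma$ belonging to $W$ is connected in arbitrarily small neighborhoods. Hence $f$ and $g$ extend continuously to $\Gamma$. There are two cases.

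*Case (i): $f(y)<g(y)$ for some $y\in\Gamma$.* For $f(y)<t<g(y)$, the set $X$ coincides with $Y\times R$ near $(y,t)$. This is a bulge of $X$, contrary to hypothesis.

*Case (ii): $f=g$ on $\Gamma$.* Near a bulge there is a short segment whose endpoints lie on $\Gamma$ and whose other points lie in $W$. Along this segment, $g-f$ is convex, positive in the interior and zero at both ends. This is impossible, and the claim follows.

By repeated projection, the orthogonal projection of $X$ onto any two-dimensional subspace has no bulge. By Lemma 2.3, near all but finitely many of its boundary points it has the form (2.1) with $\varphi$ convex. At such a point it contains a segment of the tangent line on both sides, so the point is not extreme. Every planar projection of $\operatorname{conv}X$ is therefore a polygon.

Thus the support function $h$ of $X$ is piecewise linear on every two-dimensional subspace. It follows that $\nabla^2h=0$ on a dense open tame set where $h$ is $C^2$. By Lemma 2.1 and (T2), $\operatorname{ext}X$ is finite.

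Finally, let $X$ be as in the statement, and let $P$ be a polytope meeting it. Put

$$P_\varepsilon=P+[-\varepsilon,\varepsilon]^n,\qquad X_\varepsilon=\operatorname{cl}(\operatorname{int}X\cap\operatorname{int}P_\varepsilon).$$

A bulge of $X_\varepsilon$ could be moved off the facet hyperplanes of $P_\varepsilon$, and would then be a bulge of $X$. Hence $\operatorname{ext}X_\varepsilon$ is finite. Since $X\cap P\subseteq X_\varepsilon\subseteq X\cap P_\varepsilon$, Lemma 2.2 shows that $\operatorname{ext}(X\cap P)$ is finite. □

A direction $d$ is *tangent* to $S$ at $x\in S$ if $x+t_kd_k\in S$ for some $t_k\downarrow0$ and $d_k\to d$. It is *feasible* if $x+td\in S$ for all small $t\ge0$. A point of $S$ is *smooth* if, near it, $S$ is a $C^2$ submanifold of some dimension, with or without boundary.

**Theorem 4.2.** *For a closed tame set $S\subseteq R^n$, the following are equivalent.*

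(a) *$S$ has the polytope property.*

(b) *At every point of $S$, every tangent direction is feasible.*

(c) *Near each smooth point, $S$ coincides with a set $\{x\in A:g(x)\le0\}$, where $A$ is an affine subspace and $g$ is a finite concave function.*

**Proof.** (a) ⇒ (b). Suppose that $d$ is tangent but not feasible at $x$. By tameness, for some $\delta>0$ the segment $P=[x,x+\delta d]$ meets $S$ only at $x$. Take $c=d$. The points $x+t_kd_k$ have distance $o(t_k)$ from $P$, while their objective values exceed $cx$ by $(\|d\|_2^2+o(1))t_k$. This contradicts (4.1).

(b) ⇒ (c). Near a smooth point, $S$ is a manifold that contains short segments of all tangent lines at its nonboundary points. Its second fundamental form therefore vanishes, and locally it lies in an affine subspace $A$ of its own dimension. At a nonboundary point, take $g=0$. At a boundary point, $S$ has the form (2.1) within $A$. Feasibility of the directions tangent to the boundary makes $\nabla^2\varphi$ positive semidefinite nearby. Extend $\varphi$ from a small closed ball by the supremum of its tangent affine functions, and take $g=w-\varphi(u)$.

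(c) ⇒ (a). By Remark 2.1, condition (c) has two consequences. Where $S$ is a manifold without boundary, it is locally an open subset of an affine subspace. Where $S$ is a manifold with boundary in an affine subspace of its own dimension, it has no bulge relative to that subspace.

Decompose $S$ into $C^2$ cells $\sigma$. The sets $\sigma\setminus\operatorname{cl}(S\setminus\sigma)$ are open in $S$, and their union is dense. Indeed, by (T2), a nonempty open part of $S$ meets this set when $\sigma$ has largest dimension among the cells meeting that part. Each of the finitely many components of these sets is open in an affine subspace. Hence

$$S=X_1\cup\dots\cup X_s,$$

where $A_1,\dots,A_s$ are distinct affine subspaces of nonincreasing dimension, and $X_j$ is the closure of the interior of $S\cap A_j$ relative to $A_j$.

We show by induction that each $X_j$ has the polytope property. The union $U=X_1\cup\dots\cup X_{j-1}$ then has it as well. By Lemma 4.1, it suffices to exclude a bulge of $X_j$ relative to $A_j$.

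Suppose there is one. For $i>j$, the set $A_i\cap A_j$ is empty or a proper affine subspace of $A_j$. Using Lemma 2.3, move the bulge so that a neighborhood of it misses these $A_i$, and $S\cap A_j=X_j$ in that neighborhood. Let $\Gamma$ be a small piece of the relative boundary there.

If some point of $\Gamma$ lies outside $U$, then $S=X_j$ near that point, contrary to (c). Hence $\Gamma\subseteq U$. In the coordinates (2.1), take the plane through the bulge spanned by the $w$-axis and a direction of negative second derivative of $\varphi$. For a small square $P$ in this plane, $U\cap P$ contains an arc of a strictly concave graph and lies on or below that graph. Every point of the arc is extreme, which contradicts the polytope property of $U$.

Thus each $X_j$ has the polytope property, and so does their union. □

**Remark 4.1.** Smooth points decide whether $e(S)=0$, but they do not determine $e(S)$ in general. The set

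$$\{(x,y,z,w):w\le z-x^2,\ w\le-z-y^2\}$$

has one positively curved direction at each smooth boundary point. It has a ridge of index two where both constraints are active.

**Corollary 4.1.** *The closed tame sets with the polytope property are preserved by finite unions, finite intersections, affine preimages and affine images. In particular, their affine images are closed. If $S\ne\emptyset$ is such a set, then $\operatorname{clconv}S$ is a polyhedron, and every linear function bounded above on $S$ attains its maximum.*

**Proof.** Unions are immediate. Intersections and preimages are covered by Corollary 3.1. Write $S(t)=S\cap[-t,t]^n$.

Let $L$ be affine and let $y\in\operatorname{cl}(LS)$. The function $\rho(t)=\operatorname{dist}(y,LS(t))$ is nonincreasing and tends to zero. Its epigraph is the closed set

$$G=\{(t,s):\|x\|_\infty\le t,\ \|Lx-y\|_\infty\le s\text{ for some }x\in S\}.$$

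The intersection of $G$ with a polygon is a projection of the intersection of $S\times R^2$ with a polytope. So $G$ has the polytope property. For large $t$, the function $\rho$ is $C^2$, and it is concave by Theorem 4.2. A nonincreasing concave function that is bounded below on a half-line is constant. Hence $\rho(t)=0$ eventually, and $y\in LS$. This proves closedness, and attainment is the case of a scalar $L$.

For a polytope $P$, the sets $\operatorname{ext}(LS(t)\cap P)$ are finite, and by (T3) their sizes are bounded. Every finite subset of $\operatorname{ext}(LS\cap P)$ is contained in one of them. Thus $LS$ has the polytope property.

For the closed convex hull we follow the truncation idea of Sen and Sherali (1987). By (T3), the polytopes $\operatorname{conv}S(t)$ have boundedly many vertices, and hence boundedly many facets. Work in the affine hull of $S$, with the origin interior to these polytopes for large $t$. Their polars form a decreasing family of polytopes with boundedly many vertices. The intersection of the polars is therefore a polytope, and its polar is $\operatorname{clconv}S$. □

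In the plane, the local description in Theorem 4.2(c) can be made global.

**Theorem 4.3.** *A closed tame set $S\subseteq R^2$ has the polytope property if and only if it is defined by finitely many reverse convex constraints.*

**Proof.** Sufficiency is the polyhedrality theorem of Sen and Sherali (1987), applied to a translate of $S\cap P$. For necessity, note that every open convex set has the form $\{g>0\}$ with $g$ finite and concave; for a nonempty proper set, use the signed distance to its boundary. It therefore suffices to express $R^2\setminus S$ as a finite union of open convex sets.

Take a $C^2$ cylindrical decomposition compatible with $S$. Within each open vertical strip, a component of the complement is a band $f(x)<y<h(x)$, with infinite bounds allowed. The bounding graphs consist of smooth points of $S$. By Theorem 4.2(c), $f$ is convex and $h$ is concave, so the band is convex.

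Finitely many open vertical intervals $J$ remain. By connectedness, $J$ is adjacent along its whole length to one band $C^-$ on its left and one band $C^+$ on its right. Choose $v\in J$ and $v^\pm=v\pm(\delta,0)\in C^\pm$. Every point of $\operatorname{conv}(J\cup\{v^-,v^+\})$ lies on a segment from a point of $J$ to $v^-$ or $v^+$. It therefore belongs to $C^-\cup J\cup C^+$. The interior of this hull is an open convex set that contains $J$ and misses $S$. □

## 5. An illustration using real-rooted polynomials

Theorem 4.2 is most useful for sets whose smooth boundary is simple but whose singularities are complicated. Constraints that count zeros are of this kind. In this section the structure is assumed to contain the restricted analytic functions.

Let $\psi_0,\dots,\psi_n$ be real analytic near a compact interval $J$, with no common zero in $J$. Put

$$F_x(t)=\psi_0(t)+\sum_{j=1}^nx_j\psi_j(t),$$

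and let $Z_k$ be the closure of the set of $x$ for which $F_x$ changes sign at least $k$ times on $J$.

**Proposition 5.1.** *The set $Z_k$ has the polytope property.*

**Proof.** It is the closure of a tame open set, so by Lemma 4.1 we need only exclude bulges. Suppose that $\Gamma$ is a connected piece of its boundary consisting of bulges.

For fixed $t$, the equation $F_x(t)=0$ defines a hyperplane or the empty set. We may therefore assume that, for $x\in\Gamma$, $F_x$ does not vanish at the endpoints of $J$. It then has finitely many zeros. By (T1), after shrinking $\Gamma$, these zeros are $C^1$ functions of $x$, and each is simple throughout, double throughout, or of order at least three throughout.

Suppose that a zero $t(x)$ has order at least three. Differentiate $F_x(t(x))=0$ and $F'_x(t(x))=0$ along $\Gamma$. This shows that the affine functions $y\mapsto F_y(t(x))$ and $y\mapsto F'_y(t(x))$ both vanish on the tangent hyperplane at $x$. Hence, with $\Psi=(\psi_0,\dots,\psi_n)$, the vector $\Psi'(t)$ is a multiple of $\Psi(t)\ne0$ for all $t$ in the interval $t(\Gamma)$. The direction of $\Psi$ is constant on that interval, so $\Gamma$ lies in a hyperplane. This is impossible.

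Now fix $x\in\Gamma$. Around each double zero $t_i$ choose a small closed interval $J_i$, and put

$$g_i(y)=\min_{t\in J_i}\ \sigma_iF_y(t),\qquad \sigma_i=\operatorname{sign}F''_x(t_i).$$

Each $g_i$ is concave. Near $x$ it is $C^1$ and vanishes on $\Gamma$. Its gradient at $x$ is $\sigma_i(\psi_1(t_i),\dots,\psi_n(t_i))\ne0$, so it has opposite signs on the two sides of $\Gamma$.

For $y$ near $x$, the number of sign changes of $F_y$ equals the number of simple zeros of $F_x$ plus twice the number of negative values $g_i(y)$. This count is larger on the side of $\Gamma$ that lies in $Z_k$. Some $g_i$ is therefore negative on that side, and $Z_k=\{g_i\le0\}$ near $x$. By Remark 2.1, $x$ is not a bulge. □

Let $H_d$ consist of the real polynomials of degree at most $d$ that have only real roots, together with the zero polynomial. It is the closure of the set of those with $d$ distinct real roots. Substituting $s=\tan t$ in $\sum a_js^j$ and multiplying by $\cos^dt$ identifies $H_d$ with a set $Z_d$ for $J=[-\pi/2,\pi/2]$. Corollary 4.1 now gives the following.

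**Corollary 5.1.** *Consider finitely many constraints on $x\in R^n$, each of which is a linear inequality, a tame reverse convex constraint, or a requirement that a polynomial with coefficients affine in $x$ belong to some $H_d$. The closed convex hull of their solution set is a polyhedron.* □

For a generic linear slice of the monic real-rooted polynomials, polyhedrality of the hull is due to Riener and Schabert (2024). Corollary 5.1 needs no genericity, and it allows several polynomials to be coupled with one another and with reverse convex constraints.

For example, the laws of sums of $d$ independent Bernoulli variables are the probability vectors whose generating polynomials lie in $H_d$. Hoeffding (1956) showed that, when the mean is prescribed, a finite list of such laws contains a maximizer of every expectation. By Corollary 5.1, a finite list still suffices under any consistent finite system of linear and tame reverse convex restrictions on the law.

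It remains to show that these sets are outside the scope of reverse convex programming. We use mutually invisible points, a standard obstruction to covering by convex sets (see Matoušek and Valtr (1999)). Identify monic cubics with $R^3$, let $H$ be the set of real-rooted ones, and let $Q=[-3,3]^3$.

**Proposition 5.2.** *Let $0<\varepsilon\le1/64$. Suppose that $S\supseteq H\cap Q$ is defined by $p$ reverse convex constraints, and that each point of $S\cap Q$ has $\ell_1$-distance less than $\varepsilon$ from $H$. Then $p\ge\varepsilon^{-1/3}/12$. Consequently $H$ has the polytope property but is not defined by finitely many reverse convex constraints.*

**Proof.** Put $\rho=\varepsilon^{1/3}$, and consider the cubics

$$f_t(s)=(s-t)^3-3\rho^2(s-t)+3\rho^3,\qquad t\in\{0,6\rho,12\rho,\dots\}\cap[0,1-2\rho].$$

There are at least $1/(12\rho)$ of them, and all lie in $Q$.

On $[t,t+2\rho]\subseteq[0,1]$ we have $f_t\ge\rho^3$. Its values at $t$, $t+\rho$ and $t+2\rho$ are $3\rho^3$, $\rho^3$ and $5\rho^3$. A monic cubic at $\ell_1$-distance less than $\rho^3$ from $f_t$ is therefore positive on this interval, and is smaller at the midpoint than at either end. It cannot be real-rooted, since a real-rooted polynomial is log-concave on any interval where it is positive. Hence each $f_t$ violates a constraint of $S$.

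Let $t'=t+D\rho$ with $D\ge6$, and write $\chi(u)=u^3-3u-3$. Then

$$f_t(t-\rho)=5\rho^3,\qquad f_{t'}(t-\rho)=-\chi(D+1)\rho^3,$$

$$f_t(t+\rho)=\rho^3,\qquad f_{t'}(t+\rho)=-\chi(D-1)\rho^3.$$

Also $0<\chi(D+1)\le\frac{343}{125}(D-1)^3$ and $\chi(D-1)\ge\frac{107}{125}(D-1)^3$, so $\chi(D+1)<4\chi(D-1)$. With $\lambda=4/\chi(D+1)$, the monic cubic $(f_t+\lambda f_{t'})/(1+\lambda)$ is positive at $t-\rho$ and negative at $t+\rho$. It has three real roots, and so lies in $H\cap Q\subseteq S$.

The points violating one reverse convex constraint form a convex set. Thus no two of the cubics $f_t$ violate the same constraint, and the bound follows. □

## Conclusion

For closed tame constraints, the worst-case dimension of the set of extreme points is a curvature index, and it is subadditive when constraints are combined. The constraints of index zero are exactly those that are reverse convex near their smooth points. They form the largest class of closed tame sets that contains the polyhedra, is preserved by intersection, and has polyhedral closed convex hulls. In the plane its members are the tame reverse convex sets. In higher dimensions it also contains real-rootedness constraints, which in general have no finite reverse convex description.

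These results are structural. They show when finitely many facet inequalities describe a nonconvex region's closed convex hull, but they give no efficient method for generating them. We also leave open an intrinsic characterization, in dimension three and above, of the tame sets that admit a finite global reverse convex description.
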